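# Unbiased Median Rules for Underdetermined Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Median-based clustering rests on the claim that the mixing matrix is a fixed point of the learning rule for all symmetric independent sources. We determine exactly when an informative rule with this property exists, for every mixing matrix and every number of samples per step. For $m$ sensors and $n$ columns in general position, one sample per step suffices if and only if $n\le 2m-2$. With two sensors, the claim therefore fails for every underdetermined mixing matrix. We then give a median rule on blocks of $2^{\lceil n/(m-1)\rceil}$ samples whose fixed points are precisely the solutions. It applies to all non-Gaussian sources, without symmetry, densities, or moments, and yields an online algorithm that converges almost surely from every starting point. For almost every matrix, blocks of at least $2^{n/(m+1)-2}$ samples are necessary.**

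***Index Terms*—Blind source separation (BSS), estimating functions, independent component analysis (ICA), median.**

BLIND mixing model recovery (BMMR) asks for the $(m\times n)$-matrix $\mathbf A$ in $\mathbf x=\mathbf A\mathbf s$, given only samples of $\mathbf x$ and the independence of the sources $s_i$. For non-Gaussian sources, the solution is unique up to order and scale of the columns, even if $m<n$ [1], [2]; see [3] for one Gaussian source. Algorithms based on derivatives of the characteristic function [4]–[6] recover $\mathbf A$ under moment assumptions. Geometric algorithms use only signs and need no moments. They move $n$ unit vectors, the *neurons*, until each is the median of the data directions in its receptive field. This is the *geometric convergence condition (GCC)* [7].

The main theorem of Theis, Puntonet, and Lang [8, Theorem 1.3] states that, for $m=2$ and sources with even densities, the set $\Phi$ of fixed points of this algorithm contains a solution. This is correct for $n=2$, but not for larger $n$. With mixing angles $0,\pi/4,\pi/2$ and nearly standard Gaussian sources, the first column divides its receptive field into parts of mass about $0.196$ and $0.135$ (see Section III). Uniqueness and convergence are left open in [8].

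We replace that theorem by two results. First, a median rule that reads the samples in blocks has *exactly* the solutions as fixed points, in all dimensions and for all non-Gaussian sources (Theorem 1.3). It leads to a globally convergent algorithm (Theorem 1.4). Second, a necessary and sufficient condition on $\mathbf A$ tells for which block sizes any informative rule, median-based or not, can have the property claimed in [8] (Theorem 2.4).

In statistical language, we decide the existence of estimating functions, which Amari and Cardoso [9] described for $m=n$. We know of no earlier criterion for $m<n$. The lower bounds of [10], [11] are of another kind, as they concern the total sample size for particular source laws. Our construction combines two known devices: the cube configuration of discrete tomography [12], [13] and the finite differences used to prove the Darmois–Skitovich theorem [1].

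## I. Matrix Recovery by Block Medians

Throughout, $2\le m\le n$, and $\mathbf A$ has rank $m$ and pairwise linearly independent unit columns $\mathbf a_i$, $i\in[1:n]$. A *candidate* is a matrix $\mathbf W$ of $n$ neurons $\mathbf w_l\in S^{m-1}$. We write $\mathbf W\sim\mathbf A$ if the two agree up to order and signs of the columns. Constant random variables count as Gaussian.

A *$k$-sample rule* is a scalar- or vector-valued Borel function $\psi(\mathbf W;\mathbf X)$, where the columns of $\mathbf X\in\mathbb R^{m\times k}$ are independent copies of $\mathbf x$. Auxiliary randomness is allowed and is understood to be averaged out. We call $\mathbf W$ a *fixed point*, $\mathbf W\in\Phi$, if $E\psi(\mathbf W;\mathbf X)$ exists and vanishes. The increment of the algorithm in [8] is a bounded one-sample rule.

### A. Verification of the Rule

Fix $d\in[1:m-1]$ and an integer $r\ge n/d$, so that $r\ge2$. Let $\mathcal W_1$ be the set of all candidates. For $d\ge2$, let $\mathcal W_d$ consist of those in which any $d+1$ columns are linearly independent. Every $\mathbf A$ lies in $\mathcal W_1$, and matrices in general position lie in $\mathcal W_{m-1}$.

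*1) Median Condition on a Block:* Partition $[1:n]$ into possibly empty sets $I_1,\dots,I_r$ of size at most $d$. A *test* for $\mathbf W$ is a tuple $\mathbf b=(\mathbf b_0,\dots,\mathbf b_r)$ of vectors in $\mathbb R^m$ with $\mathbf b_j\perp\mathbf w_l$ for all $j\ge1$ and $l\in I_j$. Take $2^{r-1}$ samples $\mathbf x^\varepsilon$, indexed by $\varepsilon=(\varepsilon_2,\dots,\varepsilon_r)\in\{\pm1\}^{r-1}$, and map them to the plane by

$$
z_1:=\sum_\varepsilon\varepsilon_2\cdots\varepsilon_r\,\mathbf b_1^\top\mathbf x^\varepsilon,\qquad
z_2:=\sum_\varepsilon\Big(\mathbf b_0+\sum_{j=2}^r\varepsilon_j\mathbf b_j\Big)^{\!\top}\mathbf x^\varepsilon .
$$

As receptive field, we use $F:=\{|z_1|>1,\ z_2\le1\}$. Set

$$
\sigma:=\operatorname{sgn}(z_1)\,1_F(z_1,z_2),\qquad \mu(\mathbf b):=E\sigma .
$$

The equation $\mu(\mathbf b)=0$ says that the two halves of $F$ have equal mass, so that $0$ is a median of $z_1$ on $F$. It takes the place of the GCC.

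The *block median rule* draws the partition uniformly and then draws $\mathbf b$ from the standard Gaussian law on the linear space of tests. It evaluates this test on two independent sets of samples and returns the product $\psi:=\sigma\sigma'\in\{0,\pm1\}$. This is a $2^r$-sample rule with mean

$$
J(\mathbf W):=E\psi=E_{\mathbf b}\,\mu(\mathbf b)^2\ge0 .
$$

*2) Analysis of the Fixed Points:* We allow $\mathbf x=\mathbf A\mathbf s+\mathbf g$, where $\mathbf g$ is an arbitrary Gaussian vector independent of $\mathbf s$ if $r\ge3$, and $\mathbf g=\mathbf 0$ if $r=2$.

*Lemma 1.1:* For arbitrary independent sources, $\mu(\mathbf b)=0$ for every test $\mathbf b$ for $\mathbf A$.

*Proof:* The sources and the noise contribute independent summands to $(z_1,z_2)$. It suffices to show that the law of each summand is invariant under $z_1\mapsto-z_1$.

Consider source $i$, with $i\in I_j$. If $j=1$, it contributes nothing to $z_1$. If $j\ge2$, relabel its samples by $\varepsilon_j\mapsto-\varepsilon_j$. This reverses its contribution to $z_1$ and preserves that to $z_2$, because $\mathbf b_j^\top\mathbf a_i=0$.

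The noise contributes a Gaussian pair with centered first coordinate. Its coordinates are uncorrelated, since $\sum_\varepsilon\varepsilon_2\cdots\varepsilon_r(\mathbf b_0+\sum_{j\ge2}\varepsilon_j\mathbf b_j)=\mathbf 0$ for $r\ge3$. ∎

The converse uses two classical theorems. By Edmonds' theorem [14], a matroid can be partitioned into $r$ independent sets if $|I|\le r\operatorname{rank}(I)$ for all subsets $I$. By Marcinkiewicz's theorem (see [1]), a characteristic function that equals the exponential of a polynomial near $0$ is Gaussian.

*Lemma 1.2:* Let $\mathbf W\in\mathcal W_d$ and $J(\mathbf W)=0$. If $s_i$ is not Gaussian, then $\mathbf a_i$ is parallel to a neuron.

*Proof:* Fix a partition. Then $\mu(\mathbf b)=0$ for almost all of its tests. Multiplying $\mathbf b_1$ by $t$ and the other $\mathbf b_j$ by $t'$ replaces $(z_1,z_2)$ by $(tz_1,t'z_2)$. Let $\nu$ be the difference of the laws of $(z_1,z_2)$ and $(-z_1,z_2)$. By Fubini's theorem, for almost every $\mathbf b$,

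$$
\nu\big((c,\infty)\times(-\infty,c']\big)=0=\nu\big((c,\infty)\times[-c',\infty)\big)
$$

for almost all $c,c'>0$. Letting $c'\to\infty$ and taking complements extends the first equation to almost all $c'<0$. Hence $\nu$ vanishes on $\{z_1>0\}$ and, being odd in $z_1$, everywhere. In particular, $z_2+z_1$ and $z_2-z_1$ have the same law. With $\phi$ the characteristic function of $\mathbf x$, this gives

$$
\prod_{\varepsilon_1\cdots\varepsilon_r=1}\phi\Big(\mathbf b_0+\sum_{j=1}^r\varepsilon_j\mathbf b_j\Big)
=\prod_{\varepsilon_1\cdots\varepsilon_r=-1}\phi\Big(\mathbf b_0+\sum_{j=1}^r\varepsilon_j\mathbf b_j\Big).\tag{1}
$$

By continuity, (1) holds for all tests of all partitions.

Suppose that $\mathbf a_i$ is parallel to no neuron. Call $I\subset[1:n]$ independent if $|I|\le d$ and the vectors $\mathbf a_i$ and $\mathbf w_l$, $l\in I$, are linearly independent. This defines a matroid. As $\mathbf W\in\mathcal W_d$, every nonempty $I$ has rank at least $\max\{1,\min\{|I|-1,d\}\}$. Since $r\ge2$ and $rd\ge n$, Edmonds' condition holds. We obtain a partition and vectors $\mathbf c_1,\dots,\mathbf c_r$ such that $\mathbf c_j^\top\mathbf a_i=1$ and $\mathbf c_j\perp\mathbf w_l$ for $l\in I_j$.

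Near the origin, $\log\phi(\mathbf u)=\sum_l f_l(\mathbf a_l^\top\mathbf u)+Q(\mathbf u)$. Here $f_l$ is the continuous logarithm of the characteristic function of $s_l$, and $Q$ is a polynomial of degree at most two. Write $\Delta_{\mathbf c}f:=f(\cdot+\mathbf c)-f(\cdot-\mathbf c)$. By (1),

$$
\Delta_{t\mathbf c_1}\cdots\Delta_{t\mathbf c_r}\log\phi(\mathbf u)=0
$$

for all small $t$ and $\mathbf u$. For each $l\ne i$, apply a further difference $\Delta_{t\mathbf c}$ with $\mathbf c^\top\mathbf a_l=0$ and $\mathbf c^\top\mathbf a_i=1$. This removes all $f_l$ with $l\ne i$. It also removes $Q$, because there are $N:=r+n-1\ge3$ differences in total.

What remains is $\Delta_t^Nf_i=0$ near $0$. After mollifying, division by $t^N$ and passage to the limit $t\to0$ show that the $N$th derivative vanishes. Thus $f_i$ is a polynomial near $0$, and $s_i$ is Gaussian. ∎

The $n$ columns of $\mathbf A$ are pairwise nonparallel, and there are only $n$ neurons. The two lemmata therefore give our first main result.

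*Theorem 1.3:* Let $\mathbf A\in\mathcal W_d$, and let the sources be independent and non-Gaussian. The fixed points of the block median rule in $\mathcal W_d$ are exactly the candidates $\mathbf W\sim\mathbf A$.

In the noiseless case, blocks of $2^n$ samples thus suffice for every $\mathbf A$, and blocks of $2^{\lceil n/(m-1)\rceil}$ samples suffice in general position.

### B. From the Median Condition to an Online Algorithm

Let $\mathcal K\subset\mathcal W_d$ be compact with $\mathbf A\in\mathcal K$, and let $\lambda$ be a probability measure with support $\mathcal K$. For $d=1$, in particular for two sensors, we can take $\mathcal K=\mathcal W_1$, so no prior knowledge is needed. We use $\psi$ inside a standard random search.

*Algorithm (block median search):* Start at any $\mathbf W(1)\in\mathcal K$. In round $t$, draw a challenger $\mathbf W'(t)$ from $\lambda$. For both candidates, compute the average $\hat J$ of $\psi$ over $t^3$ fresh blocks, each with a fresh test. Put $\mathbf W(t+1):=\mathbf W'(t)$ if $\hat J(\mathbf W'(t))<\hat J(\mathbf W(t))-2/t$, and keep $\mathbf W(t)$ otherwise.

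*Theorem 1.4:* Under the assumptions of Theorem 1.3, $\mathbf W(t)$ converges almost surely to $\mathbf A$, up to order and signs of the columns.

*Proof:* Generate each $\mathbf b_j$ by orthogonal projection of a standard Gaussian vector. The projections depend continuously on $\mathbf W\in\mathcal W_d$. Given the samples and the partition, $z_1$ and $z_2$ are centered Gaussian, possibly zero. So $(z_1,z_2)$ almost surely avoids the boundary of $F$, and $J$ is continuous by dominated convergence.

By Hoeffding's inequality, each estimate in round $t$ errs by more than $1/t$ with probability at most $2e^{-t/2}$. By the Borel–Cantelli lemma, almost surely

$$
J(\mathbf W(t+1))\le\min\{J(\mathbf W(t)),\ J(\mathbf W'(t))+4/t\}
$$

for all large $t$. The challengers visit every neighborhood of $\mathbf A$ infinitely often, so $J(\mathbf W(t))\to0$. By Theorem 1.3, all accumulation points in the compact set $\mathcal K$ are equivalent to $\mathbf A$. ∎

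We claim no rate of convergence. Even for two sensors, estimation can require exponentially many samples in $n$ [11].

## II. Existence of Unbiased Rules

We now ask how small the blocks can be. Let $\mathbf x=\mathbf A\mathbf s$, and let $\mathcal S$ be the source model of [8], that is, independent components with even densities. A rule is *unbiased at $\mathbf A$* if $\mathbf A\in\Phi$ for all sources in $\mathcal S$. It is *void at $\mathbf A$* if $\mathbf A\in\Phi$ whenever $\mathbf x$ has an even density, whether or not $\mathbf x$ follows the model. A void rule says nothing about whether $\mathbf A$ is correct.

Let $G$ be the group of signed $(k\times k)$-permutation matrices. A *$k$-switch* of $\mathbf A$ is a pair $\mathbf U,\mathbf V\in\mathbb R^{m\times k}$ with

$$
\mathbf a_i^\top\mathbf V\in\mathbf a_i^\top\mathbf U\,G\quad\text{for all }i,\qquad\text{but}\qquad\mathbf V\notin\mathbf UG .
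$$

This is a signed version of the switching components of discrete tomography [12]. Appending a zero column to both matrices turns a $k$-switch into a $(k+1)$-switch. Let $k(\mathbf A)$ be the least $k$ for which a $k$-switch exists.

### A. Reduction to Switches

We treat each component of the rule separately and write $\psi(\mathbf X)$ for $\psi(\mathbf A;\mathbf X)$. We have $\mathbf X=\mathbf A\mathbf S$, where the $i$th row $\mathbf s_i\in\mathbb R^k$ of $\mathbf S$ holds the samples of source $i$. Matrices carry the inner product $\langle\mathbf U,\mathbf X\rangle=\operatorname{tr}\mathbf U^\top\mathbf X$.

*Lemma 2.1:* If $E|\psi(\mathbf X)|<\infty$ for all sources in $\mathcal S$, then $\psi$ is essentially bounded.

*Proof:* Otherwise, by Lebesgue's differentiation theorem, for each $l\ge1$ there is a box $\prod_{i,j}B^l_{ij}\subset\mathbb R^{n\times k}$ on which the mean of $|\psi(\mathbf A\mathbf S)|$ exceeds $l\,2^{lnk}$. Let the law of $s_i$ be the mixture, over $j$ and $l$, of the uniform laws on the intervals $\pm B^l_{ij}$, each with weight $2^{-l}/(2k)$. Then $E|\psi(\mathbf X)|\ge l(2k)^{-nk}$ for all $l$, a contradiction. ∎

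*Lemma 2.2:* Let $\mathcal P$ be a convex set of even densities whose span is dense among the even functions in $L^1(\mathbb R^q)$. Then the powers $p^{\otimes k}$, $p\in\mathcal P$, span a dense subspace of the $G$-invariant functions in $L^1(\mathbb R^{q\times k})$.

*Proof:* The span contains $(\sum_jt_jp_j)^{\otimes k}$ for all $t_j\ge0$ and $p_j\in\mathcal P$. It therefore contains the coefficient of $t_1\cdots t_k$, which is the symmetrized product of $p_1,\dots,p_k$. Its closure contains such products for all even $p_j\in L^1$. These are the $G$-averages of arbitrary tensor products, and tensor products span a dense subspace of $L^1$. ∎

The next lemma is the central step. For the induction, we give each source its own group. Let $G_1,\dots,G_n$ be finite subgroups of $O(k)$, acting on row vectors, and put $G_0:=\bigcap_iG_i$. Call $(G_i)$ *rigid* if $\mathbf a_i^\top\mathbf V\in\mathbf a_i^\top\mathbf UG_i$ for all $i$ implies $\mathbf V\in\mathbf UG_0$.

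*Lemma 2.3:* Let $(G_i)$ be rigid, and let $\psi\in L^\infty(\mathbb R^{m\times k};\mathbb C)$ be $G_0$-invariant. If

$$
\int\psi(\mathbf A\mathbf S)\prod_if_i(\mathbf s_i)\,d\mathbf S=0\tag{2}
$$

for all $G_i$-invariant Schwartz functions $f_i$, then $\psi=0$ almost everywhere.

*Proof:* Define a $G_0$-invariant tempered distribution $T$ by $T(\hat f):=\int\psi f$. The image of $\prod_if_i(\mathbf s_i)\,d\mathbf S$ under $\mathbf A$ has Fourier transform $\prod_i\hat f_i(\mathbf a_i^\top\cdot)$. By density, (2) is therefore equivalent to

$$
T\Big(\prod_ih_i(\mathbf a_i^\top\cdot)\Big)=0\quad\text{for all $G_i$-invariant }h_i\in C_c^\infty(\mathbb R^k).\tag{3}
$$

Let $L$ be the linear space of those $\mathbf U$ for which $G_i$ fixes $\mathbf a_i^\top\mathbf U$ for every $i$. We prove the lemma by induction on $\sum_i|G_i|$, showing first that $\operatorname{supp}T\subset L$. If all groups are trivial, this inclusion needs no proof.

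Fix $\mathbf U\notin L$, put $\mathbf u_i:=\mathbf a_i^\top\mathbf U$, and let $H_i\subset G_i$ be the stabilizer of $\mathbf u_i$. Then $\sum|H_i|<\sum|G_i|$. Since $\mathbf A$ has rank $m$, the group $H_0:=\bigcap H_i$ is the stabilizer of $\mathbf U$ in $G_0$.

The family $(H_i)$ is rigid. Indeed, suppose $\mathbf a_i^\top\mathbf V'\in\mathbf a_i^\top\mathbf VH_i$ for all $i$. Rigidity of $(G_i)$ gives $\mathbf U+t\mathbf V'=(\mathbf U+t\mathbf V)g_t$ with $g_t\in G_0$. For small $t>0$, this forces $\mathbf Ug_t=\mathbf U$, and so $\mathbf V'\in\mathbf VH_0$.

Next we localize (3) at $\mathbf U$. Choose $\rho>0$ such that distinct points of $\mathbf UG_0$, and distinct points of each $\mathbf u_iG_i$, are more than $2\rho$ apart. By rigidity, the compact sets

$$
\{\mathbf V:\operatorname{dist}(\mathbf a_i^\top\mathbf V,\mathbf u_iG_i)\le\delta\text{ for all }i\}
$$

decrease to $\mathbf UG_0$ as $\delta\downarrow0$. Fix $0<\delta<\rho$ so that this set lies in the union of the open $\rho$-balls around $\mathbf UG_0$, and so that $\max_i|\mathbf a_i^\top\mathbf Y|\le\delta$ implies $|\mathbf Y|<\rho$.

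Let $h_i$ be smooth, $H_i$-invariant, and supported in the $\delta$-ball around $\mathbf 0$. Then

$$
\tilde h_i(\mathbf v):=|H_i|^{-1}\sum_{g\in G_i}h_i(\mathbf vg-\mathbf u_i)
$$

is $G_i$-invariant. The product $\prod_i\tilde h_i(\mathbf a_i^\top\cdot)$ is $G_0$-invariant and is supported in the disjoint $\rho$-balls around $\mathbf UG_0$. Its part in the ball around $\mathbf U$ is $\prod_ih_i(\mathbf a_i^\top(\cdot-\mathbf U))$. By invariance of $T$, all balls contribute equally to (3). Hence

$$
T\Big(\prod_ih_i(\mathbf a_i^\top(\cdot-\mathbf U))\Big)=0.\tag{4}
$$

Take a smooth radial $\chi_0$ supported in the $\delta$-ball with $\chi_0(\mathbf 0)=1$, and put $\chi:=\prod_i\chi_0(\mathbf a_i^\top\cdot)$. Define $T'(f):=T((\chi f)(\cdot-\mathbf U))$. This distribution is $H_0$-invariant. It again comes from a bounded function, namely a modulation of $\psi$ convolved with a Schwartz function. By (4), applied to $\chi_0h_i$, it satisfies (3) for the groups $H_i$. The induction hypothesis gives $T'=0$, so $T$ vanishes near $\mathbf U$. This proves $\operatorname{supp}T\subset L$.

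Now let $\mathbf Y\in L^\perp$. As $T$ has finite order, $\langle\cdot,\mathbf Y\rangle^NT=0$ for large $N$, which means $\partial_{\mathbf Y}^N\psi=0$. Every mollification of $\psi$ is thus a bounded polynomial, hence constant, on each line parallel to $\mathbf Y$. After a change on a null set, $\psi(\mathbf X)$ depends only on the projection of $\mathbf X$ onto $L$.

For $g\in G_i$, we have $\mathbf a_i(\mathbf s_ig-\mathbf s_i)\in L^\perp$. So $\psi(\mathbf A\mathbf S)$ is $G_i$-invariant in each row $\mathbf s_i$ separately. By averaging, (2) extends to arbitrary Schwartz functions $f_i$. Therefore $\psi(\mathbf A\mathbf S)=0$ almost everywhere, and the claim follows since $\mathbf A$ is onto. ∎

We arrive at the second main result.

*Theorem 2.4:* A $k$-sample rule that is unbiased and not void at $\mathbf A$ exists if and only if $k\ge k(\mathbf A)$. In that case, it can be chosen with values in $\{0,\pm1\}$.

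*Proof:* Let $k<k(\mathbf A)$, so that $(G,\dots,G)$ is rigid, and let $\psi$ be unbiased. By Lemma 2.1, $\psi$ is essentially bounded. For symmetric $\mathbf x$, the law of $\mathbf X$ is $G$-invariant, so $\psi$ has the same expectation as its $G$-average $\bar\psi$. Lemma 2.2 with $q=1$, applied to each source in turn, shows that $\bar\psi$ satisfies (2). By Lemma 2.3, $\bar\psi=0$ almost everywhere, and the rule is void.

Conversely, let $(\mathbf U,\mathbf V)$ be a $k$-switch. For sources in $\mathcal S$, the rows $\mathbf s_i$ are independent and have $G$-invariant laws. Thus $\langle\mathbf U,\mathbf X\rangle=\sum_i\langle\mathbf a_i^\top\mathbf U,\mathbf s_i\rangle$ has the same law as $\langle\mathbf V,\mathbf X\rangle$, and

$$
\psi_c(\mathbf X):=1\{\langle\mathbf U,\mathbf X\rangle\le c\}-1\{\langle\mathbf V,\mathbf X\rangle\le c\}
$$

is unbiased for every $c$. If all $\psi_c$ were void, then $e^{\mathrm i\langle\mathbf U,\mathbf X\rangle}-e^{\mathrm i\langle\mathbf V,\mathbf X\rangle}$ would have mean zero for every even density of $\mathbf x$. By Lemma 2.2 with $q=m$, its $G$-average would vanish. This is impossible, because the orbits $\mathbf UG$ and $\mathbf VG$ are disjoint and distinct exponentials are linearly independent. ∎

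Rules built from cumulants do not contradict the theorem, since their expectation does not exist on all of $\mathcal S$.

### B. One Sample per Step

*Corollary 2.5:* A one-sample rule that is unbiased and not void at $\mathbf A$ exists if and only if the columns of $\mathbf A$ lie in the union of two hyperplanes through the origin. In general position, this means $n\le2m-2$.

In particular, let $m=2$ and $n\ge3$. For every $\mathbf A$, the fixed-point set of [8] contains no solution for an $L^1$-open and dense set of sources in $\mathcal S$. This set includes unimodal sources with positive kurtosis and moments of all orders.

*Proof:* A pair $(\mathbf u,\mathbf v)$ is a 1-switch exactly if $\mathbf u\pm\mathbf v\ne\mathbf 0$ and each $\mathbf a_i$ is orthogonal to one of these two vectors. This gives the first claim.

The rule of [8] is bounded. It is not void, as is seen by placing all data directions in one half of one receptive field. Finite mixtures of centered Gaussian densities form an admissible class $\mathcal P$ in Lemma 2.2, by uniqueness of the Laplace transform. The proof of Theorem 2.4 therefore shows that the mean increment at $\mathbf A$ is nonzero for some such mixtures.

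The mean increment is $L^1$-continuous in the source densities and polynomial along segments. It is thus nonzero on an open dense set. By continuity, we may also take each mixture to be non-Gaussian, which makes its kurtosis positive. Finally, reordering the neurons or changing their signs does not affect the GCC. ∎

The two-hyperplane condition says that the columns of $\mathbf A$ fail the complement property, which characterizes real phase retrieval [15].

### C. Block Size for Generic Matrices

It remains to bound $k(\mathbf A)$ from below. This is a question about recovering point sets from projections, studied in [12], [13], [16]. For $m=2$, the bound of [12] gives $k(\mathbf A)\ge2^{\Omega(n/\log n)}$ generically. The following count serves only to evaluate Theorem 2.4. We prove it for completeness and claim no priority for it. Switches do not depend on column lengths, so we drop the normalization here.

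*Lemma 2.6:* Let the entries of $\mathbf A$ be algebraically independent over $\mathbb Q$. Let $P\subset\mathbb R^m$ be finite and nonempty, and suppose that every nonempty fiber of every map $\mathbf a_i^\top:P\to\mathbb R$ has at least two points. Then $n\le(m+1)\log_2|P|$.

*Proof:* Suppose words of equal length are attached to the points of $P$. *Mark* a letter if it differs from the most frequent letter at its position among the words with the same prefix, with ties broken once per prefix. Two words have the same marks before their first difference, and at least one is marked there. A distribution with largest probability $p$ has entropy at least $2(1-p)$ bits. By the chain rule, the mean number of marks per word is at most $\frac12\log_2|P|$.

Let $K$ be the field generated by the entries $a_{li}$. Apply to all coordinates a $K$-linear map into $K$ that keeps distinct values distinct, and clear denominators. We may thus assume that the coordinates of all points are polynomials in the $a_{li}$. Write exponent vectors as $n$ segments, segment $i$ belonging to $\mathbf a_i$, and order them lexicographically. Let $v(f)$ be the least exponent of $f$, with $v(0):=\infty$.

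For each coordinate, the coefficients at all occurring exponents, in increasing order, form a word. Let $M(\mathbf u)$ be the set of exponents marked in at least one of the $m$ words of $\mathbf u\in P$. Form one more word by listing $M(\mathbf u)$ in increasing order, with segments as letters, padded by blanks. Put $i\in C(\mathbf u)$ if either

- two elements of $M(\mathbf u)$ first differ in segment $i$, or
- the extra word has a mark at a position congruent to $i$ modulo $n$.

At most $|M(\mathbf u)|$ indices arise in the first way, since each arises from two consecutive elements. So the mean of $|C(\mathbf u)|$ is at most $\frac{m+1}2\log_2|P|$.

Let $\mathbf u,\mathbf u'\in P$ with $\mathbf y:=\mathbf u-\mathbf u'\ne\mathbf 0$ and $\sum_la_{li}y_l=0$. We claim that $i\in C(\mathbf u)\cup C(\mathbf u')$. Let $\beta=v(y_{l_0})$ be the least of the $v(y_l)$. The least of the exponents $v(a_{li}y_l)$ must occur for two indices $l\ne l'$. Then $v(y_l)$ and $v(y_{l'})$ lie between $\beta$ and $v(a_{l_0i}y_{l_0})$, and they differ from each other in segment $i$. Hence one of them, say $\alpha>\beta$, first differs from $\beta$ in segment $i$.

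The sets $M(\mathbf u)$ and $M(\mathbf u')$ agree below $\beta$, and their union contains $\alpha$ and $\beta$. Say $\beta\in M(\mathbf u')$. If also $\alpha\in M(\mathbf u')$, we are done. Otherwise $\alpha\in M(\mathbf u)$. Let $\gamma$ be the least element of $M(\mathbf u)$ with $\gamma\ge\beta$. As $\gamma\le\alpha$, it agrees with $\beta$ before segment $i$. If it also agrees in segment $i$, the pair $\gamma,\alpha$ shows that $i\in C(\mathbf u)$. If not, the two extra words first differ at this segment. This proves the claim.

Each fiber of $\mathbf a_i^\top$ therefore has at most one point with $i\notin C(\mathbf u)$. So each $i$ lies in $C(\mathbf u)$ for at least half of the points, and the mean of $|C(\mathbf u)|$ is at least $n/2$. ∎

*Corollary 2.7:* For almost every $\mathbf A$, the least block size of a rule that is unbiased and not void at $\mathbf A$ satisfies

$$
2^{\,n/(m+1)-2}\le k(\mathbf A)\le2^{\lceil n/(m-1)\rceil}.
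$$

*Proof:* The block median rule is unbiased by Lemma 1.1. Lemma 1.2, applied to data mixed by an inequivalent matrix, shows that it is not void. Theorem 2.4 gives the upper bound.

Given a $k$-switch with columns $\mathbf u_j$ and $\mathbf v_j$, the signed measure $\sum_j(\delta_{\mathbf u_j}+\delta_{-\mathbf u_j}-\delta_{\mathbf v_j}-\delta_{-\mathbf v_j})$ is nonzero, while its image under each $\mathbf a_i^\top$ vanishes. Its support has at most $4k$ points and satisfies the hypothesis of Lemma 2.6. ∎

## III. Examples With Two Sensors

We first compute the example of the introduction. For standard Gaussian sources and angles $0,\pi/4,\pi/2$, the covariance of $\mathbf x$ is $\mathbf I+\mathbf a_2\mathbf a_2^\top$. Whitening maps the angle $\theta$, measured from $\mathbf a_2$, to $\arctan(\sqrt2\tan\theta)$. The receptive field of $\mathbf a_1$ is $[-\pi/4,\pi/8]$, and its two sides have masses

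$$
\frac{\pi/2-\arctan\sqrt2}{\pi}\approx0.196,\qquad
\frac{\arctan\sqrt2-\arctan(2-\sqrt2)}{\pi}\approx0.135 .
$$

The gap persists for non-Gaussian sources that are close in $L^1$. The proof of [8, Lemma 1.2] treats the preimage of a cone under $\mathbf A$ as a planar cone times $\mathbb R^{n-2}$. For $n\ge3$, however, the preimage depends on the remaining coordinates as well.

For $n=2$, the true angles do satisfy the GCC. It is conjectured in [7], and reported from experiments in [8], that unimodal symmetric non-Gaussian sources admit only one stable fixed point. This fails too, so the original rule lacks the uniqueness in Theorem 1.3 even where it is unbiased.

*Lemma 3.1:* For every odd $N$, there is a smooth, even, log-concave, non-Gaussian density $p$ such that the rule of [8] has at least $N$ stable fixed points for $\mathbf A=\mathbf I_2$ and $p_{s_1}=p_{s_2}=p$.

*Proof:* The operator $Rh(\varphi):=\int_0^\infty h(t\cos\varphi)e^{-t^2/2}t\,dt$ maps $s^{2l}$ to $2^ll!\cos^{2l}\varphi$. So some even polynomial is mapped to $\cos4N\varphi$. Cutting it off far from the origin gives an even $h\in C_c^\infty$ with $Rh$ uniformly close to $\cos4N\varphi$.

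Let $p(s)\propto e^{-s^2/2}(1+\eta h(s))$, which is log-concave for small $\eta>0$. The density $p_y$ of the data angle is $\pi/2$-periodic and proportional to $1+2\eta(\cos4N\varphi+\xi(\varphi))$. Here $\xi$ is continuous and can be made uniformly as small as we wish. As $p_y$ is not constant, $p$ is not Gaussian.

The pair $(\gamma,\gamma+\pi/2)$ satisfies the GCC exactly if

$$
D(\gamma):=\int_\gamma^{\gamma+\pi/4}p_y-\int_{\gamma-\pi/4}^{\gamma}p_y=0 .
$$

Since $N$ is odd, a positive multiple of $D$ is $C^1$-close to $-\sin4N\gamma$. Hence $D$ has $N$ zeros modulo $\pi/2$ with $D'<0$. At these points, the Jacobian of the mean increment has off-diagonal entries $p_y(\gamma+\pi/4)$ and diagonal entries $p_y(\gamma+\pi/4)-2p_y(\gamma)$. Its eigenvalues $D'(\gamma)$ and $-2p_y(\gamma)$ are both negative. ∎
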